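# Universal Graph Substructure Networks Need Nearly Spanning Substructures

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Substructure Networks (GSNs) strengthen message passing with subgraph counts rooted at vertices or edges. If the Reconstruction Conjecture holds, patterns on $n-1$ vertices make them universal on $n$-vertex graphs. We show that in the worst case almost nothing can be saved. For every large $n$ we construct two connected graphs that the 2-FWL test separates, but that no GSN separates using patterns on up to $n-(1+o(1))\,n/\log_2 n$ vertices. This remains true if counting is iterated on its own vertex and edge colours.

We then allow counts rooted at $r$-tuples, computed once and followed by $r$-FWL. For $2\le r\le cn$, with $c$ a small constant, this test still fails with patterns on $n-O(n/\log(n/r))$ vertices. On directed graphs it fails with patterns on $n-O(\sqrt{rn})$ vertices. Conversely, it separates all graphs with patterns on $n-\ell$ vertices once $r\ge 7n^{2/3}\ell^{1/3}$. A constant fraction of the vertices can therefore be omitted exactly when the order is linear in $n$. No result assumes the Reconstruction Conjecture.

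## 1 Introduction

Message passing networks cannot separate graphs that the Weisfeiler-Leman (WL) test confuses. One remedy is to pass messages between tuples of vertices. Another, proposed by Bouritsas, Frasca, Zafeiriou and Bronstein [1], is to tell every vertex or edge how often it plays each role in each pattern of a chosen collection. The resulting GSNs separate many strongly regular graphs with very small patterns.

The general guarantee in [1] is much more demanding. It uses all patterns on $n-1$ vertices, and its proof discards the roots and makes no use of message passing. One might therefore expect considerable slack. The folklore pair $C_n$ and $2C_{n/2}$ only forces patterns on $n/2$ vertices. This leaves three questions:

- (a) How large must the patterns be for universality?
- (b) Can a pattern collection reproduce a level of the WL hierarchy, perhaps by composing substructures across layers?
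- (c) Can higher-order message passing make up for smaller patterns?

We answer all three asymptotically. Universality requires patterns on $(1-o(1))n$ vertices. So does matching 2-FWL, even with composition (Theorem 3.1). Higher orders reduce the pattern size by a constant factor if and only if the order is linear in $n$ (Theorems 3.4 and 3.5).

The obstruction is the sign of a permutation. We join two oriented copies of an $m$-element set by $m$ long paths, and ask whether the paths preserve the orientation. A pattern that misses two vertices at the same position along the paths learns nothing about the answer. The graphs are so symmetric that a root reveals nothing further.

We do not decide whether the original GSN is unconditionally universal with patterns on $n-1$ vertices. We also do not show that the term $n/\log n$ is optimal.

## 2 Preliminaries

Graphs are finite and simple, and undirected unless called digraphs. An *arc* of an undirected graph is an ordered pair of adjacent vertices. Logarithms are to base 2. A test is *universal* on a class if it separates all non-isomorphic pairs in that class.

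### 2.1 Decks and structural features

The *$k$-deck* $D_k(G)$ is the multiset of isomorphism types of the induced subgraphs $G[W]$ with $|W|\le k$. For a tuple $\mathbf x$ of vertices, the *rooted deck* $D_k(G,\mathbf x)$ is the multiset of types of $(G[W],\mathbf x)$, over all $W$ that contain $\mathbf x$ and have $|W|\le k$. Isomorphisms must preserve any colours present.

A GSN runs message passing on orbit counts at vertices (GSN-v) or at edges (GSN-e). Patterns may be counted as induced subgraphs (*graphlets*) or as arbitrary subgraphs (*motifs*). We allow disconnected patterns, any depth, and arbitrary update and readout functions. If the patterns have at most $k$ vertices, every structural feature is a function of the rooted $k$-deck of a vertex or an arc.

### 2.2 Two stronger tests

**Composing substructures.** For $k\ge2$, the *deep $k$-test* maintains a colouring of vertices and arcs, initially constant. Each layer recolours every vertex and every arc by its rooted $k$-deck in the currently coloured graph. Non-adjacent pairs receive no colour. Two graphs are separated if their vertex colour histograms differ after some layer.

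A rooted 2-deck lists the neighbours of a vertex with their vertex and arc colours. Hence this test simulates every GSN with patterns on at most $k$ vertices.

**Higher orders.** For $r\ge2$, the *$(r,k)$-test* colours $r$-tuples. The initial colour $\chi^0(\mathbf x)$ consists of the equalities and adjacencies within $\mathbf x$, together with $D_k(G,\mathbf x)$. It is refined by the $r$-FWL rule

$$\chi^{t+1}(\mathbf x)=\Big(\chi^t(\mathbf x),\ \{\!\{(\chi^t(\mathbf x[1\leftarrow a]),\dots,\chi^t(\mathbf x[r\leftarrow a])):a\in V\}\!\}\Big),$$

where $\mathbf x[i\leftarrow a]$ has its $i$-th entry replaced by $a$. Histograms are compared as before. Here the counts are computed only once.

## 3 The Size of Universal Substructure Collections

### 3.1 A graph that stores a sign

Fix $m\ge3$ and put $T=(m+2)2^{m+3}$.

**Oriented subsets.** In the exterior algebra on $e_1,\dots,e_m$, let $e_S$ be the wedge product of the $e_i$ with $i\in S$, taken in increasing order. The graph $X$ has vertices $\pm e_S$ for $\emptyset\ne S\subseteq[m]$. Join $x=\pm e_S$ to $x\wedge e_i$ for each $i\notin S$, and join $e_i$ to $-e_i$.

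The graph $X$ is connected and $m$-regular. Every $\pi\in S_m$ acts on it as an automorphism through $e_i\mapsto e_{\pi(i)}$, and

$$\pi(e_{[m]})=\operatorname{sgn}(\pi)\,e_{[m]}.$$

The *terminals* $e_i$ have rank 0, the vertices $-e_i$ have rank 1, and $\pm e_S$ has rank $|S|$ when $|S|\ge2$. We make the rank visible by attaching $j+1$ leaves to every vertex of rank $j$. The leaves at each vertex are numbered, and $S_m$ acts on them preserving the numbers.

**Wires.** Let $L\ge2$ and $\sigma=(\sigma_1,\dots,\sigma_L)\in S_m^L$. The graph $Z(\sigma)$ is built as follows.

1. Take a left and a right copy of $X$, with their leaves.
2. Take layers $\{p\}\times[m]$ for $0\le p\le L$. Identify layer 0 with the left terminals and layer $L$ with the right terminals.
3. Join $(p-1,i)$ to $(p,\sigma_p(i))$ for all $1\le p\le L$ and $i\in[m]$.
4. Attach one further leaf to the left copy of $e_{[m]}$, called the *anchor*.
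5. Call the right copies of $e_{[m]}$ and $-e_{[m]}$ *port 0* and *port 1*. Attach $q$ further leaves to port 0, where $0\le q\le m$.

At most $T$ vertices lie outside the interior layers $1,\dots,L-1$. At most $T$ edges lie outside the $L$ matchings. We write $\operatorname{sgn}\sigma=\prod_p\operatorname{sgn}\sigma_p$, and call $\sigma$ even or odd accordingly.

### 3.2 How large must the substructures be?

An even and an odd version of $Z(\sigma)$ give the first result. Deferred proofs are in Appendix A.

**Theorem 3.1.** *Let $m\ge3$ and $n\ge2T$. There are connected $n$-vertex graphs $G,H$, with the same number $M\le n+T$ of edges and maximum degree at most $3m+1$, such that:*

- *(a) 2-FWL separates $G$ and $H$, so they are not isomorphic;*
- *(b) the deep $k$-test does not separate them if $k\le(1-1/m)n-T$;*
- *(c) no GSN whose patterns are motifs with at most $(1-1/m)M-T$ edges separates them.*

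Taking $m=\lfloor\log n-4\log\log n\rfloor$ gives $T=O(n/\log^3n)$, and hence the following.

**Corollary 3.2.** *A GSN that is universal on $n$-vertex graphs must use a pattern on at least $n-(1+o(1))\,n/\log n$ vertices. The same holds if it only separates all pairs that 2-FWL separates, and it also holds for the deep test.*

Keeping $m$ fixed shows that the difficulty already arises in very sparse graphs. For every $\varepsilon>0$ and all large $n$, patterns on $(1-\varepsilon)n$ vertices fail on graphs with maximum degree $O(1/\varepsilon)$ and $n+O_\varepsilon(1)$ edges.

**Universality with proper substructures.** Two elementary degree arguments, of a kind familiar in reconstruction theory, give unconditional upper bounds.

**Proposition 3.3.** *For $n\ge3$, the deep $(n-1)$-test is universal on $n$-vertex graphs and digraphs. Moreover, a GSN-v counting all motifs with at most $n$ vertices and at most $M-1$ edges can separate any undirected graph with $n$ vertices and $M\ge1$ edges from every graph not isomorphic to it.*

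So for the deep test, the least universal pattern size lies between $n-(1+o(1))n/\log n$ and $n-1$. For the original GSN, size $n$ trivially suffices, and the least universal size is $(1-o(1))n$.

### 3.3 Can higher orders compensate?

The pair above is easy for 2-FWL, so combining the two approaches might seem promising. We defeat the combination by using many sign graphs as the twists of a Cai–Fürer–Immerman (CFI) graph.

**Theorem 3.4.** *There are absolute constants $c,C>0$ such that the following hold for all integers $n,r$ with $2\le r\le cn$.*

- *(a) Some two connected, non-isomorphic $n$-vertex graphs are not separated by the $(r,k)$-test for any $k\le n-Cn/\log(n/r)$.*
- *(b) Some two weakly connected, non-isomorphic $n$-vertex digraphs are not separated by the $(r,k)$-test for any $k\le n-C\sqrt{rn}$.*

*In both cases, no GSN with patterns on at most $k$ vertices separates the pair.*

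In particular, a GSN that is universal on digraphs needs patterns on $n-O(\sqrt n)$ vertices. In the other direction, large orders do allow vertices to be omitted.

**Theorem 3.5.** *If $1\le\ell\le n$ and $r\ge7n^{2/3}\ell^{1/3}$, then the $(r,n-\ell)$-test is universal on $n$-vertex graphs and digraphs.*

**Corollary 3.6.** *Let $r=r(n)\ge2$. The following are equivalent, both for graphs and for digraphs:*

- *for some $\varepsilon>0$, the $(r,\lfloor(1-\varepsilon)n\rfloor)$-test is universal for all large $n$;*
- *$\liminf r(n)/n>0$.*

*Proof.* If $r/n\to0$ along a subsequence, Theorem 3.4 defeats patterns on $n-o(n)$ vertices along it. If $r\ge\delta n$ for large $n$, apply Theorem 3.5 with $\ell=\lceil\varepsilon n\rceil$ and $\varepsilon<\min\{1,(\delta/7)^3\}$. ∎

## 4 Related Work

**Expressive power of substructure counts.** Barceló et al. [2] bound pattern-enhanced message passing by levels of the WL hierarchy. Together with CFI graphs [3], this gives a linear lower bound on pattern size. That route cannot approach $n$, because WL of dimension $0.15n+o(n)$ identifies every graph [4].

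Papp and Wattenhofer [5] compare substructure counts with other extensions of message passing. Applying pattern-based layers repeatedly appears in Chen et al. [6]. Novotný [7] shows that strongly regular graphs, the synthetic benchmark of [1], have worst-case WL dimension $\Theta(\log n)$.

**Reconstruction.** The closest earlier result is Nýdl's theorem [8]: for every $\varepsilon>0$, there are arbitrarily large non-isomorphic graphs with the same $(1-\varepsilon)n$-deck. It concerns unrooted counts, whose equality does not in general imply equality of rooted features. Our lower bounds withstand roots and message passing, together with either composition or refinement of sublinear order.

Theorem 3.1 also gives a rate for plain decks. Kelly conjectured that all sufficiently large graphs are determined by their $(n-\ell)$-decks (see [9]). Our examples show that "sufficiently large" must mean at least $(1-o(1))\ell\log\ell$ vertices. We do not claim that this rate is beyond the reach of Nýdl's construction. Ivanov [10] obtains a different kind of near-counterexample, in which most vertex-deleted cards agree.

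Hartman, Pokorná and Trlifaj [11] ask which graphlet size makes the graphlet degree distribution determine a graph, and record a lower bound of about $2n/3$. That distribution is a multiset of GSN-v features, so Corollary 3.2 raises the bound to $(1-o(1))n$. Cotta, Morris and Ribeiro [12] build networks from decks and note that reconstruction fails for digraphs.

**Borrowed ingredients.** Hiding a parity from all partial views is a classical idea in this area. The directed blocks of Appendix A.4 are, up to notation, Stockmeyer's tournaments [13]. Appendix A.5 adapts the CFI construction and its standard argument of moving the twist away from the pebbles [3]. The greedy choice of roots in Appendix A.6 is in the spirit of [14] and [4].

## 5 Conclusion

The pattern size in the universality guarantee of [1] is asymptotically necessary. Neither composing substructures nor adding message passing of sublinear order lowers it by a constant factor. The success of small patterns in applications must therefore rest on properties of the data or the task.

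Two questions remain. Is the original GSN universal at size $n-1$ without the Reconstruction Conjecture? Is $n/\log n$ the true order of the possible saving for undirected graphs?

## A Deferred Proofs

### A.1 Properties of the sign graph

Fix $m,L,q$. All the graphs $Z(\sigma)$ then have the same vertex set. Define an auxiliary colouring $\kappa$ as follows:

- within each copy of $X$ with its leaves, colour vertices and arcs by their side and their orbit under the alternating group $A_m$;
- colour each interior vertex by its layer;
- colour each matching arc by its ordered pair of layers.

Each port is a colour class of its own.

**Lemma A.1.**

1. *If $\sigma,\sigma'$ have the same sign, there is a $\kappa$-preserving isomorphism $Z(\sigma)\to Z(\sigma')$. If the signs differ and $q=0$, there is an isomorphism exchanging the ports.*
2. *The $\kappa$-preserving automorphisms of $Z(\sigma)$ are transitive on each vertex class and each arc class of $\kappa$.*
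3. *The even and odd graphs have the same multiset of $\kappa$-coloured induced subgraphs omitting more than $L-1+T$ vertices. They also have the same multiset of $\kappa$-coloured spanning subgraphs omitting more than $L+T$ edges.*
4. *There is a formula $\Lambda(x,x')$ of three-variable counting logic, independent of $\sigma$, that relates the anchor to exactly one vertex. That vertex is port 0 if $\sigma$ is even and port 1 if $\sigma$ is odd.*

*Proof.* **(1) and (2).** Take any $\gamma_0\in A_m$ and put $\gamma_p=\sigma'_p\gamma_{p-1}\sigma_p^{-1}$. Act by $\gamma_0$ on the left copy, by $\gamma_p$ on layer $p$, and by $\gamma_L$ on the right copy. This carries the matchings of $\sigma$ to those of $\sigma'$. Moreover $\operatorname{sgn}\gamma_L=\operatorname{sgn}\sigma\cdot\operatorname{sgn}\sigma'$, which proves (1).

If $\sigma'=\sigma$, each $\gamma_p$ is a fixed conjugate of $\gamma_0$, so it ranges over all of $A_m$. Since $A_m$ is transitive on $[m]$, (2) follows.

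**(3).** Fix a vertex set $W$ omitting more than $L-1+T$ vertices. Some interior layer contains two omitted vertices, and we fix such a pair $(p,i),(p,j)$. Replacing $\sigma_{p+1}$ by $\sigma_{p+1}\circ(i\ j)$ is a sign-reversing involution on $S_m^L$. It changes only edges at those two vertices, so it leaves the coloured graph $Z(\sigma)[W]$ unchanged.

Now sum over all such $W$. Each coloured type arises from equally many pairs $(\sigma,W)$ with $\sigma$ even as with $\sigma$ odd. By (1), these two numbers are $m!^L/2$ times the multiplicities of the type in the even graph and in the odd graph.

For edges, name each matching edge by its endpoint in the earlier layer, so that all $Z(\sigma)$ have the same edge names. A set of names omitting more than $L+T$ edges omits two edges of one matching. Exchanging their later endpoints is again a sign-reversing involution that leaves the subgraph unchanged. Sum as before.

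**(4).** The vertices of the two copies of $X$ are those adjacent to a leaf. Such a vertex with $j$ leaves has rank $\min(j-1,m)$, so ranks are definable.

Call the neighbours in $X$ of smaller rank the *parents* of a vertex. A vertex of rank $j\ge1$ has exactly $j$ parents and is determined by them. This is clear for $j=1$. For $j\ge2$, the supports of the parents have union $S$, and the vertex equals $y\wedge e_i$, where $y$ is the parent with support $S\setminus\{i\}$.

Let $\Lambda_0(x,x')$ say that $x,x'$ are distinct terminals joined by a walk of length $L$ whose inner vertices have degree 2. For $j\ge1$, let $\Lambda_j(x,x')$ say that both vertices have rank $j$, and that every parent $y$ of $x$ satisfies $\Lambda_i(y,y')$ for some $i<j$ and some parent $y'$ of $x'$. Three variables suffice. Walks are defined by reusing variables, and $y'$ can reuse the variable $x$.

Put $\pi=\sigma_L\cdots\sigma_1$. The formula $\Lambda_0$ pairs the left terminal $e_i$ with the right terminal $e_{\pi(i)}$. Since parents determine a vertex, induction shows that $\Lambda_j$ pairs each left vertex $x$ of rank $j$ with the right vertex $\pi(x)$, and with nothing else. Take $\Lambda=\Lambda_m$. ∎

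### A.2 Proof of Theorem 3.1

Choose $q\in[m]$ and $L\ge2$ so that $Z(\sigma)$ has exactly $n$ vertices. This is possible because $n\ge2T$ and each additional layer adds $m$ vertices. Let $G$ be even and $H$ odd. Connectivity and the bounds on edges and degrees follow from the construction.

**(a).** The anchor and port 0 are the only vertices with more than $m+1$ leaves. The sentence saying that they are related by $\Lambda$ holds in $G$ and fails in $H$. Graphs that differ on a sentence of three-variable counting logic are separated by 2-FWL [3].

**(b).** Since $n/m>L-1$, Lemma A.1(3) shows that $G$ and $H$ have the same $\kappa$-coloured $k$-deck. We claim that after every layer, the colour of a vertex or arc is a function of its $\kappa$-colour, and that this function is the same in both graphs.

Suppose this holds before a layer. By Lemma A.1(2), the rooted deck is constant on each $\kappa$-class $A$. The multiplicity of a rooted coloured type $F$ in that deck therefore equals

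$$\frac1{|A|}\,\#\{(W,a):a\in A\text{ lies in }G[W],\ (G[W],a)\text{ has type }F\}.$$

The current colours are functions of $\kappa$, so this number is determined by the $\kappa$-coloured $k$-deck. It is the same in $H$, which proves the claim. Corresponding $\kappa$-classes have equal sizes, so the histograms agree.

**(c).** Since $M/m>L$, each motif omits more than $L+T$ edges. Group its copies by their edge sets. The sum of any orbit count over a $\kappa$-class is then determined by the multiset of coloured spanning subgraphs in Lemma A.1(3).

By transitivity, all structural features are the same function of $\kappa$ in both graphs. Message passing preserves this property, by the induction in (b) with $k=2$. ∎

### A.3 Proof of Proposition 3.3

The first layer of the deep test records all degrees, or all in-degrees and out-degrees. The second layer reveals a vertex-deleted subgraph in which each vertex carries its degrees in the full graph. The deficits determine all edges at the deleted vertex. This proves the first statement.

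For the second, use injective layers and readout, and suppose that $H$ is not separated from $G$. The two graphs then have the same multiset of pairs (degree, structural features).

Let $u$ have the least positive degree $\delta$ in $G$, and let $v$ be a neighbour of $u$. Some vertex of $H$ has the degree and features of $v$. Hence $H$ contains a spanning copy of $G-uv$ in which that vertex plays the role of $v$. After relabelling, the edge count and the degree of $v$ give $H=G-uv+vy$ for some $y$.

If $y=u$, we are done. Otherwise $u$ has degree $\delta-1$ in $H$, so equality of the degree multisets forces $\deg_G y=\delta-1$. By the choice of $\delta$, we get $\delta=1$ and $y$ is isolated in $G$. Exchanging $u$ and $y$ is then an isomorphism. ∎

### A.4 Blocks that hide a bit

A *block* is a connected graph or weakly connected digraph $P$ with two disjoint nonempty vertex sets $P_0,P_1$, called its ports. We treat the ports as colours. Let $\bar P$ be $P$ with the names of the ports exchanged. A block on $s$ vertices has *waste $w$* if

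$$P\not\cong\bar P\qquad\text{and}\qquad D_{s-w-1}(P)=D_{s-w-1}(\bar P).$$

In that case there is a size-preserving bijection $\theta$, on the vertex sets omitting more than $w$ vertices, with $P[W]\cong\bar P[\theta(W)]$.

By Lemma A.1(1), (3) and (4), an even $Z(\sigma)$ with $q=0$ is a block of waste $L-1+T$. Directed blocks can do better.

**Lemma A.2** (after Stockmeyer [13]). *For every $h\ge1$ there is a directed block of waste 0 on $2^h$ vertices, whose ports partition its vertex set. It is strongly connected if $h\ge2$.*

*Proof.* For $h=1$, take a single arc with its endpoints as ports.

Given two such blocks $A,B$, form $A\star B$ from their disjoint union by adding all arcs along the cycle

$$A_0\to B_0\to A_1\to B_1\to A_0 .$$

Its ports are $V(A)$ and $V(B)$, and it is strongly connected. Writing out the cycles gives

$$\bar A\star B=A\star\bar B=\overline{B\star A}.$$

Let $P$ have waste 0 and put $P'=P\star P$. Then $\overline{P'}\cong\bar P\star P\cong P\star\bar P$.

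Group the proper vertex subsets of $P'$ by the sizes of their intersections with its two ports. In each group, at least one fixed copy of $P$ is incomplete. Applying $\theta$ in that copy matches the group with the corresponding group for $\overline{P'}$. So the required decks agree.

Suppose there were a port-preserving isomorphism $P\star P\to\bar P\star P$. The ports of each factor are its classes of vertices with equal out-neighbourhoods in the other factor. The isomorphism respects the directed cycle on these four classes. It therefore preserves the port names in both factors or exchanges them in both. The first case gives $P\cong\bar P$ in the first factor, and the second gives it in the second factor. Both are impossible. ∎

### A.5 Proof of Theorem 3.4

**The base graph.** For every large even $B$ there is a cubic graph $Q$ on $B$ vertices in which every set $A$ with $|A|\le B/2$ has at least $|A|/6$ outgoing edges [15].

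Delete $j<B/72$ vertices from $Q$. Any union of the remaining components with at most $B/2$ vertices has at most $18j<B/4$ vertices. If no component had more than $B/2$ vertices, some union would have between $B/4$ and $B/2$ vertices, which is impossible. So there is a unique *giant* component with more than $B/2$ vertices, and it misses at most $19j$ vertices of $Q$.

**The pair.** Let $P$ be one of the blocks of Appendix A.4, with $s\ge4$ vertices and waste $w$. Let $B$ be the largest even number with $B(s+8)\le n$, and put $d=n-B(s+8)<2(s+8)$. The parameters chosen at the end will ensure that $B$ is large and $B>72(r+1)$.

For $\tau\in\mathbb F_2^{V(Q)}$, define $Y_\tau$ as follows.

- For each $v\in V(Q)$, take a copy $P^v$ of $P$ and eight *selectors* $(v,f)$. Here $f\in\mathbb F_2^{E(v)}$, and $E(v)$ is the set of edges at $v$.
- For each edge $uv$ of $Q$, join $(u,f)$ and $(v,g)$ if $f(uv)=g(uv)$. In the directed case use both directions.
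- Join $(v,f)$ to every vertex of the port of $P^v$ with index $\tau_v+\sum_e f(e)$. In the directed case these arcs point into the block.
- Join $d$ padding vertices to all selectors of a fixed vertex $v_0$. In the directed case these arcs leave the padding vertices.

The *fibre* of $v$ consists of its block and its selectors, together with the padding if $v=v_0$. Write $\delta_v$ for the indicator vector of $v$. Put $G=Y_0$ and $H=Y_{\delta_{v_0}}$. Both have $n$ vertices. Both are (weakly) connected, because two selectors of one fibre that differ in a single coordinate have a common neighbour.

For $z\in\mathbb F_2^{E(Q)}$, let $(\partial z)_v=\sum_{e\in E(v)}z_e$. Let $\gamma_z$ send $(v,f)$ to $(v,f+z|_{E(v)})$ and fix all other vertices. Then $\gamma_z$ is an isomorphism $Y_\tau\to Y_{\tau+\partial z}$.

**The graphs are not isomorphic.** We first check that selectors and padding can be recognised.

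- In the undirected case, consider the vertices not adjacent to a leaf. Among them, selectors have degree at least 13, padding vertices have degree 8, and all others have degree at most 2.
- In the directed case, the blocks are the strong components with no outgoing arc, and the padding vertices are those of in-degree 0.

An isomorphism therefore maps blocks to blocks and their selectors to the corresponding selectors. It maps ports to ports, since these are the neighbourhoods of selectors within a block. As $P\not\cong\bar P$, it maps each port 0 to a port 0.

Now ask whether one can choose, for each block, a selector joined to its port 0, so that the selectors chosen in adjacent fibres are adjacent. The answer is preserved by isomorphisms. Such a choice in $Y_\tau$ is exactly a solution of $\partial z=\tau$. One exists for $\tau=0$. None exists for $\tau=\delta_{v_0}$, because the coordinates of $\partial z$ sum to zero.

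**A relation on tuples.** For a tuple $\mathbf x$ of length at most $r+1$, delete from $Q$ every vertex whose fibre meets $\mathbf x$. Let $K(\mathbf x)$ be the resulting giant component. For $\mathbf x$ in $G$ and $\mathbf y$ in $H$, write $\mathbf x\approx\mathbf y$ if there are $u\in K(\mathbf x)$ and $z$ with

$$\partial z=\delta_u+\delta_{v_0},\qquad\gamma_z(\mathbf x)=\mathbf y .$$

The empty tuples are related. The relation survives reordering, repeating or dropping entries, since $K(\mathbf x)$ can only grow.

*Claim 1. If $\mathbf x\approx\mathbf y$ have length at most $r$, there is a bijection $\beta:V(G)\to V(H)$ with $(\mathbf x,a)\approx(\mathbf y,\beta(a))$ for all $a$.*

Let $u,z$ witness $\mathbf x\approx\mathbf y$. For each $v\in V(Q)$, choose $u_v$ in the giant component that remains when $v$ is deleted as well. Then $u_v\in K(\mathbf x)$. Let $z_v$ be the edge set of a path from $u_v$ to $u$ inside $K(\mathbf x)$, so that $\gamma_{z_v}$ fixes $\mathbf x$.

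On the fibre of $v$, define $\beta=\gamma_{z+z_v}$. This permutes the fibre, and $u_v,\ z+z_v$ witness the required relation.

*Claim 2. Suppose that*

$$n-k>(w+8)B+d+19(r+1)s.\tag{1}$$

*Then related tuples have the same equalities, adjacencies and rooted $k$-decks.*

We have $(H,\mathbf y)\cong(Y_{\delta_u},\mathbf x)$. The graphs $Y_0$ and $Y_{\delta_u}$ differ only inside the fibre of $u$, which avoids $\mathbf x$. So the equalities and adjacencies agree.

Group the sets $W\supseteq\mathbf x$ with $|W|\le k$ by their size and their profile $(|W\cap P^v|)_v$. Fix a nonempty group. By (1), there is a $v\in K(\mathbf x)$ such that its sets omit more than $w$ vertices of $P^v$.

A path from $u$ to $v$ in $K(\mathbf x)$ gives a profile-preserving isomorphism $(Y_{\delta_u},\mathbf x)\cong(Y_{\delta_v},\mathbf x)$. The graph $Y_{\delta_v}$ is $Y_0$ with the block at $v$ replaced by $\bar P$.

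Replacing $W\cap P^v$ by $\theta(W\cap P^v)$ permutes the group. A block is attached only through its ports, so each subgraph induced in $Y_0$ is isomorphic to the corresponding subgraph induced in $Y_{\delta_v}$. The isomorphism is the identity outside $P^v$, so it fixes $\mathbf x$. This proves the claim.

**The tests fail.** Assume (1). Related $r$-tuples have equal initial colours by Claim 2. Claim 1 and induction then give equal colours in every round. Applying Claim 1 repeatedly, starting from the empty tuples, gives a bijection between the $r$-tuples of $G$ and $H$ that pairs related tuples. Hence all histograms agree.

The same induction applies to a GSN. For related vertices, $\beta$ matches their neighbours while preserving structural features and the relation $\approx$. So related vertices have equal states in every layer.

**Parameters.** Put $N=n/r$, which is as large as we wish if $c$ is small.

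For (b), use Lemma A.2 with $\sqrt N\le s<2\sqrt N$ and $w=0$.

For (a), use the sign graph with $m=\lfloor\frac14\log N\rfloor$ and $L-1=\lceil\sqrt N/m\rceil$. Then $T=O(N^{1/4}\log N)$. Again $\sqrt N\le s<2\sqrt N$, and now $w=O(\sqrt N/\log N)$.

In both cases $B=\Theta(r\sqrt N)$, so $B$ is large and exceeds $72(r+1)$. The right side of (1) is

$$wB+O(r\sqrt N)=wB+O(\sqrt{rn}).$$

This is $O(\sqrt{rn})$ in case (b). In case (a) it is $O(n/\log N)$, since $\sqrt{rn}=n/\sqrt N$. ∎

### A.6 Proof of Theorem 3.5

We treat graphs as symmetric digraphs. If $r\ge n$, the initial colours already determine the graph, so assume $r<n$. Let $a(u,v)\in\{0,1\}^2$ record the arcs between $u$ and $v$ in both directions.

**Choosing the roots.** A set $R\subseteq V(G)$ partitions $V(G)$ according to the vectors $(a(u,v))_{u\in R}$. Let $\Phi(R)$ be the sum of the square roots of the class sizes, so that $0<\Phi(R)\le n$.

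For each vertex $u$ and each class, fix a most frequent value of $a(u,\cdot)$ on that class. Call the vertices of the class with a different value *exceptional for $u$*.

Suppose a class has $b$ vertices with the chosen value and $e$ exceptional vertices. Then $e\le3b$. Adding $u$ to $R$ raises the contribution of this class to $\Phi$ by at least

$$\sqrt b+\sqrt e-\sqrt{b+e}\ \ge\ \Big(1-\tfrac1{\sqrt3}\Big)\sqrt e\ \ge\ 0.4\sqrt e .$$

So adding a vertex with more than $D$ exceptional vertices in total raises $\Phi$ by more than $0.4\sqrt D$.

Put $D=(n/\ell)^{2/3}$. Start with a single vertex in $R$, and add such vertices until none remains. The process ends with $|R|\le1+2.5n/\sqrt D$.

Choose $U\subseteq V(G)\setminus R$ with $|U|=\ell$, which is possible because $|R|+\ell\le r<n$. Let $S$ consist of the vertices outside $R\cup U$ that are exceptional for some $u\in U$. Then $|S|\le\ell D$, and

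$$|R|+|S|+|U|\le1+4.5\,n^{2/3}\ell^{1/3}\le r-1 .$$

List $R,S,U$ in an $r$-tuple $\mathbf x$, filling the remaining positions with a vertex of $R$.

**Transferring to $H$.** Suppose the test does not separate $G$ from $H$. Then some tuple $\mathbf y$ of $H$ has the colour of $\mathbf x$ in every round. Write $R',S',U'$ for its parts. The refinement rule has two consequences.

1. Overwriting one entry by another entry, in both tuples, preserves equality of colours. Indeed, the equality patterns identify the relevant term of the multiset. So for each $U_0\subseteq U$, the decks rooted at $(R,S,U_0)$ and $(R',S',U_0')$ agree.
2. Every vertex of $H$ outside $\mathbf y$ has the same adjacencies to $\mathbf y$ as some vertex of $G$ outside $\mathbf x$ has to $\mathbf x$. This follows by substituting in the spare last position.

Fix an isomorphism type on $n-\ell$ vertices, rooted at $(R,S)$. By the first consequence, the number of sets of that type containing $U_0$ in $G$ equals the number containing $U_0'$ in $H$. Inclusion–exclusion over $U_0$ gives the same equality for sets avoiding $U$ and $U'$.

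The only $(n-\ell)$-set avoiding $U$ is its complement, and likewise for $U'$. Hence there is an isomorphism $\varphi:G-U\to H-U'$ that maps $(R,S)$ to $(R',S')$ entry by entry. Extend it by mapping $U$ to $U'$ entry by entry.

**The extension is an isomorphism.** It preserves all adjacencies inside $G-U$ and inside $\mathbf x$. It remains to consider $u\in U$ and a vertex $v$ outside $\mathbf x$.

By the second consequence, some $v^*$ outside $\mathbf x$ has the same adjacencies to $\mathbf x$ as $\varphi(v)$ has to $\mathbf y$. Then $v$ and $v^*$ have the same adjacencies to $R$, so they lie in one class. Neither is exceptional for $u$. Therefore

$$a(u,v)=a(u,v^*)=a(\varphi(u),\varphi(v)),$$

and $G\cong H$. ∎
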